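# How Many Directions Does Black-Box Stochastic Compositional Optimization Need to Generalize?

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic compositional optimization (SCO) minimizes a function of an expectation. In derivative-free tasks, its gradients are replaced by finite differences along $b$ random directions. For outer black-box SCGD and SCSC under the Polyak–Łojasiewicz (PL) condition, Chen, Chen and Gu stated the excess risk bound $O((n^{-1}+m^{-1})\sqrt T\log T+n^{-1/2}+\mu^2+d/b)$. Here $n$ and $m$ are the inner and outer sample sizes, $T$ is the number of iterations, $\mu$ is the probe distance, and $d$ is the output dimension of the inner function. With decaying parameter schedules, we improve this to
$$\widetilde O\Big(\frac1n+\frac1m+\frac{r}{bT}+\Big(\frac{r}{bn}\Big)^2\Big)\qquad\text{for all }T\text{ and all }b\le r,$$
where $r\le d$ is an effective rank of the inner Jacobian. All four terms are sharp up to logarithms when $r/b\le\min\{n,T\}$ and $r$ is not exponentially large in $n$. The first three are unavoidable for every algorithm. The last is overfitting caused by the finite-difference noise, and further iterations do not remove it. Consequently, about $r/\sqrt n$ directions are necessary and sufficient for these algorithms to reach the white-box statistical rate. We also obtain minimax rates for the inner and full black-box settings and apply the analysis to vertical federated learning.

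## 1 Introduction

Stochastic compositional optimization concerns problems of the form
$$\min_{w\in\mathbb R^p}F(w)=f(g(w))+R(w),\qquad f(v)=\mathbb E_{\bar z}f_{\bar z}(v),\qquad g(w)=\mathbb E_zg_z(w),\tag{1}$$
where $g_z:\mathbb R^p\to\mathbb R^d$, $f_{\bar z}:\mathbb R^d\to\mathbb R$, and $R$ is a known smooth term that may be zero. Two standard methods are stochastic compositional gradient descent (SCGD) [2] and its stochastically corrected version (SCSC) [3]. Sometimes only function values are available at one or both levels, as in vertical federated learning (VFL) [4]. Both methods can then be run with random finite differences.

The optimization theory is well developed. SCGD can be analyzed on a single time scale [5], and variance-reduced methods converge at rate $1/T$ under the PL condition [6]. Generalization has mainly been studied through stability [7, 8, 9]. The bounds of [7, 8] contain a term of order $n^{-1/2}$ in the inner sample size, even under strong convexity.

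The closest work is that of Chen, Chen and Gu [1], whose guarantees are the best we know of for black-box SCGD and SCSC. Their main result, Theorem 4, treats a black-box outer function and states
$$\mathbb E[F(w_T)-F^*]=O\big((n^{-1}+m^{-1})\sqrt T\log T+n^{-1/2}+\mu^2+d/b\big).\tag{2}$$
This bound grows with $T$ and never falls below $n^{-1/2}$. It is also uninformative unless the number of directions exceeds the dimension.

For problems without composition, much more is known. Lei and Ying [10] showed that, under the empirical PL condition, the excess risk of any algorithm is $O(1/n)$ plus a multiple of its optimization error. Stability bounds for zeroth-order methods also match those of first-order methods in several settings [11, 12]. One might therefore expect a black box only to slow down optimization. We show that for SCO this is true above a threshold on $b$ and false below it. Our contributions are as follows.

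- *Learning guarantees without stability.* We reduce the excess risk to the optimization error and the squared generalization gap of the inner function. We control this gap by comparing the output with the iterates at which examples are first used.
- *Sharp guarantees for black-box SCO.* We prove the rate in the abstract, a minimax lower bound for its first three terms, and a lower bound for its last term that applies to black-box SCGD and SCSC. On the latter instance, the white-box algorithms have zero excess risk.
- *Applications to VFL.* For the client problem in VFL, one direction suffices for the statistical rate $1/n$.

## 2 Preliminaries

The training set $S$ consists of independent examples $z_1,\dots,z_n,\bar z_1,\dots,\bar z_m$. Put
$$g_S=\frac1n\sum_{i}g_{z_i},\qquad f_S=\frac1m\sum_{j}f_{\bar z_j},\qquad F_S=f_S\circ g_S+R,$$
and let $F^*$ and $F_S^*$ be the infima over $\mathbb R^p$. At step $t$, the gradient of a black-box function $\phi:\mathbb R^k\to\mathbb R$ is estimated by
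$$\tilde\nabla\phi(x)=\frac{k}{b\mu_t}\sum_{l=1}^b\big(\phi(x+\mu_tu_l)-\phi(x)\big)u_l,\tag{3}$$
where $\mu_t>0$ and the $u_l$ are fresh, independent, uniformly distributed unit vectors.

**Algorithm 1 (SCGD and SCSC).** Fix $w_0=w_1$ and $v_1$. For $t=1,2,\dots$:

1. Draw $i_t\in[n]$ and $j_t\in[m]$ uniformly and independently. Write $g_t=g_{z_{i_t}}$ and $f_t=f_{\bar z_{j_t}}$.
2. For SCGD, set $v_{t+1}=(1-\beta_t)v_t+\beta_tg_t(w_t)$. For SCSC, add $(1-\beta_t)(g_t(w_t)-g_t(w_{t-1}))$ to this value.
3. Set $w_{t+1}=w_t-\eta_t(G_t+\nabla R(w_t))$, with $G_t$ as follows.

| Variant | Gradient estimate $G_t$ |
|---|---|
| White-box | $\nabla g_t(w_t)\nabla f_t(v_{t+1})$ |
| Outer black-box | $\nabla g_t(w_t)\tilde\nabla f_t(v_{t+1})$ |
| Inner black-box | $\tilde\nabla\phi(w_t)$ with $\phi=\langle g_t(\cdot),\nabla f_t(v_{t+1})\rangle$ |
| Full black-box, product form | $\tilde\nabla\phi(w_t)$ with $\phi=\langle g_t(\cdot),\tilde\nabla f_t(v_{t+1})\rangle$ |
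| Full black-box, chained form | $\tilde\nabla\phi(w_t)$ with $\phi=f_t(v_{t+1}+g_t(\cdot)-g_t(w_t))$ |

The first four variants are those of [1], with the usual normalizing factor $k$ included in (3).

**Assumption 1.** Each $g_z$ is $L_g$-Lipschitz and $\alpha_g$-smooth, each $f_{\bar z}$ is $L_f$-Lipschitz and $\alpha_f$-smooth, and $R$ is $\alpha_R$-smooth. These constants are taken to be at least $1$.

Both $F$ and $F_S$ are then $\alpha$-smooth, with $\alpha=\alpha_gL_f+L_g^2\alpha_f+\alpha_R$. Let $r\le\min\{p,d\}$ be a positive integer such that $\|\nabla g_z(w)\|_F^2\le rL_g^2$ for all $z,w$. The choice $r=\min\{p,d\}$ is always valid.

**Assumption 2.** $\mathbb E_z\sup_w\|g_z(w)-g(w)\|^2\le V$.

**Assumption 3.** There are $\gamma\in(0,1]$ and a nonrandom set $\mathcal W$ containing the iterates such that, for almost every $S$,
$$\|\nabla F_S(w)\|^2\ge2\gamma(F_S(w)-F_S^*)\qquad\text{for all }w\in\mathcal W.$$

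**Remark 1.** Assumption 1 corresponds to Assumptions 1 and 3 of [1]. We impose it on the whole space because the algorithm has no projection. Assumption 2 follows from their variance bound $V_g$ and their bound $M_g$ on all increments of $g_z$, with $V=2V_g+8M_g^2$. Assumption 3 is the per-sample form of their Assumption 5, which is written with expectations and applied at data-dependent iterates. We do not assume convexity, uniqueness of minimizers, or a population PL condition.

Our upper bounds allow $R=0$, as in [1]. We include $R$ so that the case $\mathcal W=\mathbb R^p$ is nontrivial. If $R=0$ and $\mathcal W=\mathbb R^p$, bounded gradients and PL make $F_S$ bounded. Smoothness then forces its gradient to vanish along a maximizing sequence, so PL makes it constant.

Throughout, $\kappa=\alpha/\gamma$ and
$$t_0=24\kappa^2,\qquad \eta_t=\frac4{\gamma(t+t_0)},\qquad\beta_t=\frac{t_0}{t+t_0}.\tag{4}$$
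The letter $C$ denotes a quantity bounded by a fixed polynomial in
$$\alpha,\quad1/\gamma,\quad V,\quad\|\nabla R(w_1)\|,\quad\|v_1-g(w_1)\|.\tag{5}$$
It has no other dependence on $n,m,p,d,r,b$ or $T$.

Our first theorem takes the place of the usual passage from stability to generalization.

**Theorem 1.** *Under Assumptions 1–3, every randomized output $w=A(S)\in\mathcal W$ with $\mathbb E\|w\|^2<\infty$ satisfies*
$$\mathbb E[F(w)-F^*]\le C\Big(\frac1n+\frac1m+\mathbb E[F_S(w)-F_S^*]+\mathbb E\|g(w)-g_S(w)\|^2\Big).$$

**Remark 2.** This is a compositional counterpart of the result of Lei and Ying [10]. The last term has no analogue there, and Theorem 6 shows that it cannot be dropped.

## 3 Main Results

Table 1 compares the guarantees. The proofs are in Appendices C and D.

**Table 1.** Excess risk under the PL condition. Our rows use shrinking probe distances, and the last two hold in the ranges stated below.

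| Result | Excess risk |
|---|---|
| Outer black-box, [1, Thm. 4] | $O((n^{-1}+m^{-1})\sqrt T\log T+n^{-1/2}+\mu^2+d/b)$ |
| Outer black-box, Thm. 4, $b\le r$ | $\widetilde O(n^{-1}+m^{-1}+r/(bT)+r^2/(bn)^2)$ |
| Inner or chained full black-box, Cor. 1, $b\le p$ | $\widetilde O(n^{-1}+m^{-1}+p/(bT)+p^2/(bn)^2)$ |
| Any method with $Q\ge r$ outer queries, Thm. 5 | $\Omega(n^{-1}+m^{-1}+r/Q)$ |
| Outer black-box, large $T$, Thm. 6 | $\widetilde\Omega(r^2/(bn)^2)$ |

### 3.1 Learning Guarantees for General SCO

We first treat all variants together. Let $\mathcal F_t$ be generated by $S$ and all draws made before step $t$.

**Definition 1.** Let $\nu\ge1$ and $\mu\in[0,1]$. The estimates $G_t$ are *$(\nu,\mu)$-accurate* if each is a function of $w_t,v_{t+1},z_{i_t},\bar z_{j_t}$ and fresh randomness, and
$$\big\|\mathbb E[G_t\mid\mathcal F_t,i_t,j_t]-\nabla g_t(w_t)\nabla f_t(v_{t+1})\big\|\le C(t^{-1/2}+\mu),\qquad \mathbb E\|G_t\|^4\le C\nu^2.$$

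**Theorem 2.** *Let Assumptions 1–3 hold, and run SCGD or SCSC with (4) and $(\nu,\mu)$-accurate estimates. For every $T\ge1$,*
$$\mathbb E[F_S(w_T)-F_S^*]+\mathbb E\|v_{T+1}-g_S(w_T)\|^2\le C\Big(\frac\nu T+\mu^2\Big).$$

**Theorem 3.** *In the setting of Theorem 2, for every $T\ge1$,*
$$\mathbb E\|g(w_T)-g_S(w_T)\|^2\le C\Big(\frac1n+\Gamma_n(\nu)+\mu^2\log^2(eT)\Big),$$
*where*
$$\Gamma_n(\nu)=\min\Big\{\frac\nu n,\ \frac{\nu(\nu+\log r)\log^2(2n)}{n^2}\Big\}.$$

**Remark 3.** White-box estimates are $(1,0)$-accurate. Theorems 1–3 therefore give the dimension-free bound $C(1/n+1/m+1/T)$ for non-convex SCGD and SCSC, after any number of passes over the data.

### 3.2 Learning Guarantees for Black-box SCO

**Theorem 4.** *Let Assumptions 1–3 hold. Run outer black-box SCGD or SCSC with (4), any $b\ge1$, and $\mu_t\le\min\{d^{-1/2},t^{-1/2}+\mu\}$, where $\mu\in[0,1]$. Put $\nu=1+r/b$. For every $T\ge1$,*
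$$\mathbb E[F(w_T)-F^*]\le C\Big(\frac1n+\frac1m+\frac\nu T+\Gamma_n(\nu)+\mu^2\log^2(eT)\Big).\tag{6}$$
*In particular, the last term is absent when $\mu_t=(d+t)^{-1/2}$.*

**Remark 4.** Bound (2) needs $b\gtrsim d\sqrt n$ to reach $n^{-1/2}$. With shrinking $\mu_t$ and large $T$, bound (6) reaches $\widetilde O(1/n+1/m)$ once $b\gtrsim r/\sqrt n$. A single direction suffices when $r\le\sqrt n$. A constant probe distance $\mu\le d^{-1/2}$ is also covered, with a logarithmic factor on $\mu^2$.

We compare with (2) as stated and use no result of [1]. That paper keeps $\beta_t$ constant, which in general leaves a persistent bias. For example, locally take $g_z(w)=(zw,z)$ and $f(v)=v^{(1)}v^{(2)}$, with a balanced sample of signs $z=\pm1$. Then $f_S\circ g_S=0$, while the white-box estimate $z_{i_t}v^{(2)}_{t+1}$ has conditional mean $\beta_t$.

**Corollary 1.** *Under Assumptions 1–3 and schedule (4), bound (6) also holds for:*

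*(a) the inner and chained full black-box variants, with $\nu=1+p/b$ and $\mu_t\le\min\{p^{-1/2},t^{-1/2}+\mu\}$;*

*(b) the product form, with $\nu=(1+p/b)(1+r/b)$ and $\mu_t\le\min\{(pd)^{-1/2},t^{-1/2}+\mu\}$.*

Thus, with the chained estimate, hiding both gradients gives the same guarantee as hiding only the inner one.

We now turn to lower bounds. They concern the class defined by Assumptions 1–3 with $\mathcal W=\mathbb R^p$, and they use $R\ne0$.

**Theorem 5.** *Fix $n,m,Q,p,d$ and $r\le\min\{p,d\}$. Suppose that a randomized algorithm accesses the outer examples only through at most $Q$ adaptively chosen values $f_{\bar z_j}(v)$. On some instance whose parameters (5) are bounded by an absolute constant, its expected excess risk is at least*
$$c\Big(\frac1n+\frac1m+\min\Big\{1,\frac rQ\Big\}\Big),$$
*where $c>0$ is absolute. If instead the inner examples are accessed only through $Q$ values $g_{z_i}(w)$, the same holds with $p$ in place of $r$.*

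**Remark 5.** Algorithm 1 makes $O(bT)$ queries. Taking $b=r$ in Theorem 4, or $b=p$ in Corollary 1, with $\mu=0$ attains these bounds without logarithmic factors. The linear cost in dimension is familiar from Duchi et al. [13]. Theorem 5 allows each example to be revisited and probed adaptively.

The remaining term of (6) is a property of the algorithms.

**Theorem 6.** *There are absolute constants $n_0,C_0$ with the following property. Let $n\ge n_0$, $\sqrt n\le d/b\le n$ and $\log d\le n^{1/3}$. Put $\Lambda=\log(nd)$. There is an instance with $r=d$, $w_1=0$, $v_1=0$ and parameters (5) at most $C_0\Lambda$ such that, under schedule (4):*

*(a) white-box SCGD and SCSC have zero excess risk for every $T$;*

*(b) outer black-box SCGD and SCSC, with any $\mu_t\le\min\{d^{-1/2},t^{-1/2}\}$, satisfy*
$$\mathbb E[F(w_T)-F^*]\ge\Lambda^{-C_0}\Big(\frac d{bn}\Big)^2\qquad\text{for all }T\ge\Lambda^{C_0}\frac{n^2b}{d}.$$

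**Corollary 2.** *Let $n\ge n_0$, $1\le r/b\le\min\{n,T\}$, $\log r\le n^{1/3}$ and $\mu=0$. Consider instances of all dimensions with this $r$ and with parameters (5) at most $C_0\log(nr)$. The worst-case expected excess risk of each algorithm in Theorem 4 is, up to powers of $\log(nr)$,*
$$\frac1n+\frac1m+\frac r{bT}+\Big(\frac r{bn}\Big)^2.$$

**Remark 6.** The optimization term depends on $b$ and $T$ only through the query budget $bT$. The last term depends on how this budget is divided. In the range of Corollary 2, with $m\ge n$, the limiting excess risk is $\widetilde O(1/n)$ exactly when $b=\widetilde\Omega(r/\sqrt n)$.

## 4 Applications

As in [1], we study one client in VFL. We hold the parameters of the server and of the other clients fixed. The client's risk is $F(w)=\mathbb E_zf_z(g_z(w))+R(w)$, where $g_z$ is its embedding and $f_z$ is the server's loss. The empirical risk $F_S$ averages over $n$ examples.

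First-order VFL uses the exact gradient. VFL-CZOFO [4], in the form considered in [1], uses $G_t=\nabla g_z(w_t)\tilde\nabla f_z(g_z(w_t))$ with $z=z_{i_t}$.

**Corollary 3.** *Let Assumptions 1 and 3 hold for the client problem, and choose $\eta_t,\mu_t$ as in Theorem 4. Then VFL-CZOFO satisfies*
$$\mathbb E[F(w_T)-F^*]\le C\Big(\frac1n+\frac{1+r/b}T+\mu^2\Big).$$
*First-order VFL satisfies the bound $C(1/n+1/T)$.*

**Remark 7.** The corresponding bound in [1, Cor. 5] is $O(n^{-1}\sqrt T\log T+\mu^2+d/b)$. The client problem has no expectation inside the loss, so the statistical part of Corollary 3 is the phenomenon found in [10]. Comparison with Theorem 6 shows that the term $(r/(bn))^2$ requires both the black-box noise and the inner expectation.

## 5 Conclusions

We determined, up to logarithms, the excess risk of outer black-box SCGD and SCSC under the empirical PL condition, together with the number of directions they need. We also obtained minimax rates for all three black-box settings. We did not optimize the dependence on the condition number. The instance of Theorem 6 uses a non-convex $R$ and a parameter dimension exponential in $n$. It remains open whether the same effect occurs in polynomial dimension, and whether $\Gamma_n(\nu)$ is sharp for the inner and full black-box variants.

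## A Notations

| Symbol | Meaning |
|---|---|
| $\nabla g_z(w)\in\mathbb R^{p\times d}$ | transposed Jacobian |
| $\Vert\cdot\Vert$ | Euclidean or operator norm |
| $\Vert\cdot\Vert_F$, $\Vert\cdot\Vert_{S_q}$ | Frobenius and Schatten norms |
| $\Vert X\Vert_q$ | $(\mathbb E\Vert X\Vert^q)^{1/q}$ |
| $O(\cdot)$ in proofs | bound with an absolute constant |

Other symbols introduced in a proof are local to it, unless stated otherwise.

## B Lemmas

**Lemma 1.** *Let $\phi$ be $\alpha$-smooth and bounded below, and put $\psi=\sqrt{\phi-\inf\phi}$. Then $\|\nabla\phi\|\le\sqrt{2\alpha}\,\psi$, and $\psi$ is $\sqrt{\alpha/2}$-Lipschitz. If $\|\nabla\phi(w)\|\ge\sqrt{2\gamma}\,\psi(w)$ with $\gamma\le\alpha$, then for every $x$ and $0<\eta\le1/\alpha$,*
$$\psi(x-\eta\nabla\phi(x))\le(1-\gamma\eta/2)\psi(x)+\eta\alpha\sqrt{2\gamma}\,\|x-w\|.$$

*Proof.* Smoothness gives $\phi(x-\eta\nabla\phi(x))\le\phi(x)-\frac\eta2\|\nabla\phi(x)\|^2$. Taking $\eta=1/\alpha$ proves the first claim. The second follows by differentiating $\sqrt{\psi^2+\delta}$ and letting $\delta\downarrow0$.

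Put $\epsilon=2\alpha\|x-w\|/\sqrt{2\gamma}$. The Lipschitz bounds for $\nabla\phi$ and $\psi$ give $\|\nabla\phi(x)\|\ge\sqrt{2\gamma}(\psi(x)-\epsilon)_+$. Since $(a-\epsilon)_+^2\ge a(a-2\epsilon)$ for $a\ge0$,
$$\psi(x-\eta\nabla\phi(x))^2\le\psi(x)^2-\gamma\eta\,\psi(x)(\psi(x)-2\epsilon)\le\big((1-\gamma\eta/2)\psi(x)+\gamma\eta\epsilon\big)^2.\qquad\square$$

**Lemma 2** ([14, Prop. 4.3 and (4.5)]). *For matrix-valued martingale differences $D_k$ and $q\ge2$,*
$$\Big(\mathbb E\Big\|\sum_kD_k\Big\|_{S_q}^q\Big)^{2/q}\le(q-1)\sum_k\big(\mathbb E\|D_k\|_{S_q}^q\big)^{2/q}.$$
*For vectors, this reads $\|\sum_kD_k\|_q^2\le(q-1)\sum_k\|D_k\|_q^2$.*

**Lemma 3.** *Let $\phi:\mathbb R^k\to\mathbb R$ be $\lambda$-smooth, and let $A$ be a matrix with $k$ columns. Then $\|\mathbb E\tilde\nabla\phi(x)-\nabla\phi(x)\|\le\lambda\mu_t$, and*
$$\big\|A(\tilde\nabla\phi(x)-\mathbb E\tilde\nabla\phi(x))\big\|_4=O\Big(b^{-1/2}\|A\|_F\big(\|\nabla\phi(x)\|+\lambda\mu_t\sqrt k\big)\Big).$$

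*Proof.* By the divergence theorem, $\mathbb E\tilde\nabla\phi(x)$ is the average of $\nabla\phi$ over the ball of radius $\mu_t$ around $x$, as in [15]. This gives the first claim.

The vector $A\tilde\nabla\phi(x)$ averages $b$ independent copies of $k(\langle\nabla\phi(x),u\rangle+\epsilon(u))Au$, where $|\epsilon(u)|\le\lambda\mu_t/2$. On the unit sphere, $\|\langle a,u\rangle\|_8=O(\|a\|/\sqrt k)$. Applying Minkowski's inequality to the sum over the rows of $A$ gives $\|Au\|_8=O(\|A\|_F/\sqrt k)$. Hölder's inequality and Lemma 2 finish the proof. $\square$

**Lemma 4.** *For $\theta\in[-k^{-1/2},k^{-1/2}]^k$, let $P_\theta$ be $N(\theta,I_k/k)$ conditioned on the centered ball of radius $5$. Let $a_\theta$ be its mean, and draw $Z_1,\dots,Z_N$ independently from $P_\theta$. Every estimator $\hat a$ satisfies*
$$\sup_\theta\mathbb E\|\hat a-a_\theta\|^2\ge\frac1{4(\pi^2+N)}.$$
*If $\hat a$ uses at most $Q$ adaptively chosen measurements $\langle Z_j,v\rangle$, then $N$ can be replaced by $2Q/k$.*

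*Proof.* We use the van Trees argument [16], expressing the information through the conditional mean of the score as in [17]. By the Brascamp–Lieb inequality [18], a Gaussian with covariance $I/k$, conditioned on a convex set, has covariance at most $I/k$. This also applies within an affine subspace.

Let $\zeta,\zeta'$ be independent with law $N(\theta,I/k)$. Then $\mathbb E\|\zeta-\zeta'\|^2=2$ and $\mathbb E\|\zeta-\zeta'\|^4\le12$. The probability that either leaves the ball is at most $6/4^4$. Hence
$$\operatorname{tr}\operatorname{Cov}(P_\theta)\ge\tfrac12\big(2-\sqrt{72/256}\big)\ge\tfrac12,\qquad\operatorname{div}_\theta a_\theta=k\operatorname{tr}\operatorname{Cov}(P_\theta)\ge k/2.$$

Give $\theta$ the prior density $\varpi(\theta)=\prod_i\sqrt k\cos^2(\pi\sqrt k\theta_i/2)$, for which $\mathbb E\|\nabla\log\varpi\|^2=\pi^2k^2$. We may assume that $\hat a$ is bounded and condition on its internal randomness. The joint score is $\Xi=\nabla\log\varpi+k\sum_j(Z_j-a_\theta)$. Integration by parts in $\theta$ gives
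$$\mathbb E\langle\hat a-a_\theta,\Xi\rangle=\mathbb E\operatorname{div}_\theta a_\theta\ge k/2.$$
Let $M$ be the conditional mean of $\sum_j(Z_j-a_\theta)$ given $\theta$ and the observations. Conditioning and Cauchy–Schwarz yield
$$\mathbb E\|\hat a-a_\theta\|^2\ge\frac1{4(\pi^2+\mathbb E\|M\|^2)}.$$
The covariance bound gives $\mathbb E\|M\|^2\le N$.

For the second claim, reveal the measurements one at a time. Given $\theta$ and the past, the $Z_j$ are independent. Each has the form $y+X$, where $X$ lies in the subspace $H$ orthogonal to its earlier queries and $y\perp H$ is known. The density of $X$ is proportional to $\exp(k\langle P_H\theta,x\rangle-k\|x\|^2/2)$ on a centered ball of $H$.

Suppose that the next query to this example is $v$, and put $E=\operatorname{span}\{P_H\theta,P_Hv\}$. Reflection in $E$ preserves both the law of $X$ and the answer. The conditional means of $X$ before and after the answer therefore lie in $E$. Their difference has conditional second moment at most $\dim(E)/k\le2/k$. These differences are the martingale increments of $M$, so $\mathbb E\|M\|^2\le2Q/k$. $\square$

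## C Proofs for General SCO

### Proof of Theorem 1

Put $g^0=g_S$, $g^1=g$, $f^0=f_S$ and $f^1=f$. The four functions $F^{kl}=f^l\circ g^k+R$ are $\alpha$-smooth.

Assumption 3 at $w_1$ gives $F_S(w_1)-C\le F_S^*\le F_S(w_1)$, so $F_S^*$ is integrable. Fix $x$, and average $F_S(x)$ over those examples on which $F^{kl}$ does not depend. By smoothness of the outer function and Assumption 2, the result is at most $F^{kl}(x)+\alpha_fV/(2n)$. The result is also at least the same average of $F_S^*$, which does not depend on $x$. Thus $F^{kl}$ is almost surely bounded below, and
$$\mathbb E\inf F^{kl}\ge\mathbb EF_S^*-C/n.\tag{7}$$

Write
$$\mathcal E_{kl}=\mathbb E[F^{kl}(w)-\inf F^{kl}],\qquad u=g(w)-g_S(w),\qquad\epsilon=\frac1n+\frac1m+\mathbb E\|u\|^2.$$
These quantities are finite. Let $\delta=1/(12\kappa)$, $\lambda_0=1-\delta$ and $\lambda_1=\delta$. Put $\Sigma=\sum_{(k,l)\ne(0,0)}\lambda_k\lambda_l\mathcal E_{kl}$.

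Form $S'$ by independently replacing each example of $S$, with probability $\delta$, by a fresh copy. Keep $w$ unchanged. Then $S'$ has the same law as $S$. Given $(S,w)$, its examples are independent, and $g_{S'}$ and $f_{S'}$ have means $\bar g=\sum_k\lambda_kg^k$ and $\bar f=\sum_l\lambda_lf^l$. Evaluating inner functions at $w$, independence gives
$$\|g_{S'}-\bar g\|_2^2\le\frac Vn,\qquad\|\nabla f_{S'}(\bar g)-\nabla\bar f(\bar g)\|_2^2\le\frac{L_f^2}m,\qquad\|(\nabla g_{S'}-\nabla\bar g)\nabla\bar f(\bar g)\|_2^2\le\frac{L_g^2L_f^2}n.\tag{8}$$

By (8) and smoothness, $\mathbb Ef_{S'}(g_{S'})\ge\mathbb E\bar f(\bar g)-C/n$. Also $\bar f(\bar g)\ge\sum_k\lambda_k\bar f(g^k)-\alpha_f\|u\|^2/2$. Using (7) and $\mathbb EF_{S'}^*=\mathbb EF_S^*$, we obtain
$$\mathbb E[F_{S'}(w)-F_{S'}^*]\ge\Sigma-C\epsilon.\tag{9}$$

Next, (8) shows that $\nabla g_{S'}\nabla f_{S'}(g_{S'})$ has mean squared distance at most $C(1/n+1/m)$ from $\nabla\bar g\,\nabla\bar f(\bar g)$. The latter is within $L_g\alpha_f\|u\|$ of $\sum_k\lambda_k\nabla g^k\nabla\bar f(g^k)$. Hence
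$$\nabla F_{S'}(w)=\sum_{k,l}\lambda_k\lambda_l\nabla F^{kl}(w)+\varrho,\qquad\mathbb E\|\varrho\|^2\le C\epsilon.$$
The weights with $(k,l)\ne(0,0)$ sum to at most $2\delta$. Assumption 3 for $S'$, Cauchy–Schwarz and Lemma 1 give
$$\mathbb E[F_{S'}(w)-F_{S'}^*]\le\frac3{2\gamma}\big(2\alpha\mathcal E_{00}+4\alpha\delta\Sigma+C\epsilon\big)\le\frac\Sigma2+C(\mathcal E_{00}+\epsilon).$$
Together with (9), this proves $\delta^2\mathcal E_{11}\le\Sigma\le C(\mathcal E_{00}+\epsilon)$. $\square$

### Proof of Theorem 2

Fix $T$. Call nonnegative random variables $(Z_t)_{t\le T}$ *controlled* if
$$Z_t\le X_t+Y_t+C\mu,\qquad\|X_t\|_2\le C/\sqrt t,\qquad\|Y_t\|_4\le C\sqrt{\nu/t}$$
for some $X_t,Y_t\ge0$. By Minkowski's inequality, this property is preserved by addition and by the averaging $Z_t\mapsto t^{-1}\sum_{s\le t}Z_s$.

We also use the following implication, obtained by multiplying by $t+t_0$ and telescoping. For nonnegative sequences,
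$$a_{t+1}\le\Big(1-\frac1{t+t_0}\Big)a_t+\frac{u_t}{t+t_0}\quad\Longrightarrow\quad a_t\le\frac1t\Big(t_0a_1+\sum_{s<t}u_s\Big).\tag{10}$$

**Step 1: noise and bias.** Define
$$\xi_t=G_t-\mathbb E[G_t\mid\mathcal F_t],\qquad\Delta_t=\mathbb E[G_t\mid\mathcal F_t]-\nabla(f_S\circ g_S)(w_t),\qquad\zeta_t=v_{t+1}-\mathbb E[v_{t+1}\mid\mathcal F_t].$$
Let $e_t=v_t-g_S(w_t)$ for SCGD and $e_t=v_t-g_S(w_{t-1})$ for SCSC. In both cases,
$$v_{t+1}-g_S(w_t)=(1-\beta_t)e_t+\zeta_t.\tag{11}$$
Since $i_t$ and $j_t$ are independent, $\nabla g_t(w_t)\nabla f_t(g_S(w_t))$ has conditional mean $\nabla(f_S\circ g_S)(w_t)$. Definition 1 and (11) give
$$\|\Delta_t\|\le C(t^{-1/2}+\mu)+L_g\min\big\{2L_f,\ \alpha_f\|e_t\|+\alpha_f\mathbb E[\|\zeta_t\|\mid\mathcal F_t]\big\}.\tag{12}$$

**Step 2: subtracting the future noise.** Put
$$N_t=\sum_{s=t}^T\eta_s\xi_s,\qquad N_t'=\sum_{s=t}^T\zeta_s,\qquad\tilde w_t=w_t-N_t.$$
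Lemma 2 and Doob's inequality give
$$\Big\|\max_{k\le t\le T}\|N_t\|\Big\|_4\le C\sqrt{\nu/k}.\tag{13}$$
The shifted iterates satisfy $\tilde w_{t+1}=\tilde w_t-\eta_t(\nabla F_S(w_t)+\Delta_t)$. They are not adapted, and we use only pathwise recursions for them.

Let $\psi=\sqrt{F_S-F_S^*}$ and $\rho_t=\psi(\tilde w_t)$. Lemma 1, with the PL inequality at $w_t$, yields
$$\rho_{t+1}\le(1-\gamma\eta_t/2)\rho_t+\eta_t\sqrt{\alpha/2}\,\|\Delta_t\|+C\eta_t\|N_t\|,\tag{14}$$
$$\|\tilde w_{t+1}-\tilde w_t\|\le\eta_t\big(\sqrt{2\alpha}\,\rho_t+\|\Delta_t\|+\alpha\|N_t\|\big).\tag{15}$$
By (12), $\|\Delta_t\|\le C$. By PL at $w_1$, $\rho_1\le C(1+\|N_1\|)$. Thus (10), (13) and (14) give $\|\rho_t\|_4\le C\sqrt\nu$. Since $w_{t+1}-w_t=\tilde w_{t+1}-\tilde w_t-\eta_t\xi_t$, (15) implies
$$\|w_{t+1}-w_t\|_4\le C\sqrt\nu/t.\tag{16}$$

Now $\zeta_t=\beta_t(g_t(w_t)-g_S(w_t))+\zeta_t'$, and both terms are martingale differences. The first has $L^2$ norm at most $\beta_t\sqrt V$. The second vanishes for SCGD. For SCSC, it has norm at most $2L_g\|w_t-w_{t-1}\|$. Lemma 2 and (16) show that $\|\zeta_t\|$ and
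$$U_t=\|N_t\|+\|N_t'\|+\mathbb E[\|\zeta_t\|\mid\mathcal F_t]+t^{-1/2}+\mu$$
are controlled.

**Step 3: joint contraction.** For SCGD, set $\tilde e_t=v_t+N_t'-g_S(\tilde w_t)$. Then
$$\tilde e_{t+1}=\tilde e_t-\beta_te_t+g_S(\tilde w_t)-g_S(\tilde w_{t+1}).$$
For SCSC, set $\tilde e_t=e_t+N_t'$, so that $\tilde e_{t+1}=\tilde e_t-\beta_te_t$. In both cases $\|\tilde e_t-e_t\|\le CU_t$. Therefore
$$\|\Delta_t\|\le L_g\alpha_f\|\tilde e_t\|+CU_t,\qquad\|\tilde e_{t+1}\|\le(1-\beta_t)\|\tilde e_t\|+L_g\|\tilde w_{t+1}-\tilde w_t\|+C\eta_tU_t.\tag{17}$$

Let $\lambda=\gamma/(4L_g\sqrt{2\alpha})$ and $\Psi_t=\rho_t+\lambda\|\tilde e_t\|$. Bound $\Psi_{t+1}$ using (14), (15) and (17). The coefficient of $\rho_t$ is $1-\gamma\eta_t/4$. Since $\beta_t=6\kappa\alpha\eta_t$ and $L_g^2\alpha_f\le\alpha$, the coefficient of $\lambda\|\tilde e_t\|$ is
$$1-\eta_t\big(6\kappa\alpha-(1+4\kappa)L_g^2\alpha_f\big)\le1-\gamma\eta_t/4.$$
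As $\gamma\eta_t/4=1/(t+t_0)$, implication (10) gives $\Psi_t\le Ct^{-1}(\Psi_1+\sum_{s<t}U_s)$.

We have $\Psi_1\le C(U_1+\|g_S(w_1)-g(w_1)\|)$, so $\Psi_t$ is controlled. Finally, by (11),
$$\psi(w_T)+\|v_{T+1}-g_S(w_T)\|\le C(\Psi_T+U_T+\|\zeta_T\|).$$
Taking second moments proves the theorem. $\square$

### Proof of Theorem 3

We keep the notation of the previous proof.

**Step 1: the remaining displacement.** By (15) and (17), $\|\tilde w_{t+1}-\tilde w_t\|\le C(\Psi_t+U_t)/t$. Sum over $t\ge k$ and use (13). For each $k\le T$, this gives $X_k,Y_k\ge0$ with
$$\max_{k\le t\le T}\|w_T-w_t\|\le X_k+Y_k,\qquad\|X_k\|_2\le C\big(k^{-1/2}+\mu\log(eT)\big),\qquad\|Y_k\|_4\le C\sqrt{\nu/k}.\tag{18}$$
For $k>T$, set $X_k=Y_k=0$.

**Step 2: ordering the examples by first use.** Almost surely, the infinite sequence $(i_t)$ visits every index. List the indices as $\pi(1),\dots,\pi(n)$ in order of first appearance. Let $\tau_k\ge k$ be the time at which $\pi(k)$ first appears. For each power of two $k\le n$, put
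$$h_k=\sum_{l=k}^{\min\{2k-1,n\}}(g_{z_{\pi(l)}}-g),\qquad a_k=w_{\min\{\tau_k,T\}}.$$
Then $n(g_S-g)=\sum_kh_k$ and $\|w_T-a_k\|\le X_k+Y_k$.

Condition on the outer sample and on all randomness of the algorithm. The point $a_k$ then depends only on $z_{\pi(1)},\dots,z_{\pi(k-1)}$, so it is independent of the examples in $h_k$. Hence $\|h_k(a_k)\|_2\le\sqrt{kV}$.

Let $q=4+\log r$. Then $\|\nabla g_z\|_{S_q}\le L_gr^{1/q}\le eL_g$. The same independence and Lemma 2 give $\|\nabla h_k(a_k)\|_4\le2eL_g\sqrt{qk}$.

**Step 3: moving from $a_k$ to $w_T$.** The map $h_k$ is $2kL_g$-Lipschitz and $2k\alpha_g$-smooth. Use the Lipschitz bound when $X_k\ge Y_k$, and Taylor's formula otherwise. This gives
$$\|h_k(w_T)-h_k(a_k)\|\le4kL_gX_k+2\|\nabla h_k(a_k)\|Y_k+4k\alpha_gY_k^2.$$
By Hölder's inequality and (18),
$$\|h_k(w_T)\|_2\le C\big(\sqrt k+k\mu\log(eT)+\sqrt{q\nu}+\nu\big).$$
The Lipschitz bound alone gives $\|h_k(w_T)\|_2\le C(\sqrt{k\nu}+k\mu\log(eT))$. Sum each estimate over the powers of two $k\le n$, divide by $n$ and square. The two estimates yield the two expressions in $\Gamma_n(\nu)$. $\square$

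## D Proofs for Black-box SCO

### Proof of Theorem 4 and Corollary 1

By Theorems 1–3, it suffices to verify Definition 1. The moment condition of Theorem 1 then follows from (16). We condition on $\mathcal F_t,i_t,j_t$.

For the outer black box, apply Lemma 3 with $\phi=f_t$ and $A=\nabla g_t(w_t)$. The bias is at most $L_g\alpha_f\mu_t$. Since $\mu_t\sqrt d\le1$, we get $\|G_t\|_4\le C(1+\sqrt{r/b})$.

For the inner and chained variants, $\phi$ is $\alpha$-smooth and $\nabla\phi(w_t)=\nabla g_t(w_t)\nabla f_t(v_{t+1})$. Apply Lemma 3 with $A=I_p$.

For the product form, put $a=\tilde\nabla f_t(v_{t+1})$. The estimate is linear in $a$, and its two sets of directions are independent. Two applications of Lemma 3 therefore bound the bias by $C\mu_t$. Applying the lemma given $a$, and then to $a$, yields
$$\|G_t\|_4\le C(1+\sqrt{p/b})\big(\|\nabla g_t(w_t)a\|_4+\|a\|_4/\sqrt d\big)\le C(1+\sqrt{p/b})(1+\sqrt{r/b}).\qquad\square$$

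### Proof of Theorem 5

Take $R(w)=\|w\|^2/2$, $w_1=0$ and $v_1=0$. We use two families of instances.

In the first, $g$ is deterministic. It copies the first $r$ coordinates of $w$ and pads with zeros. Let $f_{\bar z}(v)=\langle\bar z,v^{(1:r)}\rangle$ with $\bar z\sim P_\theta$ and $k=r$. The assumptions hold with absolute constants, and
$$F(w)-F^*\ge\tfrac12\|w^{(1:r)}+a_\theta\|^2.$$
Lemma 4 gives the bound $c/m$ for every algorithm. For algorithms making $Q$ outer queries, it also gives $c\min\{1,r/Q\}$.

In the second, let $f(v)=v^{(1)}$ and $z\sim P_\theta$ with $k=p$. Set
$$g_z(w)=\big(\langle z,w\rangle\chi(\|w\|^2/K^2),0,\dots,0\big),$$
where $\chi$ is a fixed smooth function equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. The value, gradient and Hessian of the first coordinate are $O(K)$, $O(1)$ and $O(1/K)$, respectively.

For a large absolute constant $K>5$, both $F$ and $F_S$ are $1/2$-strongly convex, and $F$ is minimized at $-a_\theta$. Thus the assumptions hold and $F(w)-F^*\ge\frac14\|w+a_\theta\|^2$. Each value of $g_z$ is a linear measurement of $z$. Lemma 4 gives $c/n$ for every algorithm, and $c\min\{1,p/Q\}$ for $Q$ inner queries.

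The largest of three lower bounds is at least their average, which proves both claims. $\square$

### Proof of Theorem 6

The parameter has four blocks. Finite-difference noise keeps a block $y$ away from zero for about $n$ steps and records the examples seen in a block $c$. While $y$ is large, a block $x$ grows in a direction that identifies these examples. A scalar $q$ then fits the resulting error in $g_S$.

Put $\nu_0=d/b$. Limits are taken as $n\to\infty$, uniformly over the permitted $d$ and $b$.

**Step 1: the instance.** Let $\epsilon_0,\epsilon_1\in(0,1]$ be the absolute constants chosen in Steps 4 and 3. Let $\lambda=\Lambda^{-C_1}$, with $C_1$ chosen in Step 5. Set
$$\rho^2=\frac{\epsilon_1\nu_0}n,\qquad K=2400\Lambda,\qquad s=\frac\rho{\sqrt K},\qquad\delta=\frac1{n\sqrt b},\qquad\varepsilon=\frac{s\delta^2}{n^2}.$$
The inner example $z$ is a uniform label in $[2n]$, and the outer function is deterministic. Let $\mathcal A=\{A\subseteq[2n]:|A|\ge\epsilon_0n\}$ and
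$$w=(q,c,x,y)\in\mathbb R\times\mathbb R^{2n}\times\mathbb R^{\mathcal A}\times\mathbb R^{d-3}.$$

Fix a smooth $\theta:\mathbb R\to[0,\pi/2]$ that equals $0$ on $[-1/2,1/2]$ and $\pi/2$ outside $(-1,1)$. Define
$$\Phi_A(c)=\prod_{a\in A}\sin\theta(c_a/\delta)\prod_{a\notin A}\cos\theta(c_a/\delta),\qquad A\in\mathcal A.$$
The vector $\Phi$ is a coordinate projection of a tensor product of unit vectors. Thus $\Phi\ge0$ and $\|\Phi\|\le1$. Its first and second partial derivatives have norms $O(1/\delta)$ and $O(1/\delta^2)$, so $\varepsilon\Phi$ has first and second derivatives of norm $O(1)$. Moreover:

- $\Phi_A(c)=0$ if $c_a=0$ for some $a\in A$;
- $\|\Phi(c)\|=1$ if at least $\epsilon_0n$ coordinates satisfy $|c_a|\ge\delta$;
- $\partial_{c_a}\Phi=0$ if $c_a=0$ or $|c_a|\ge\delta$.

In any dimension, let $\omega(u)=1-e^{-\|u\|^2}$. Its first two derivatives are $O(1)$. Let $P_z$ project $x$ onto the coordinates $A\ni z$, and put $h_z(x)=\omega(P_zx)$. Write $h_S$ and $h$ for its empirical and population means. Let $H(0)=0$ and $H'(u)=\max\{-2,\min\{u,2\}\}$. Define
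$$g_z(w)=\big(0,\ q+\lambda h_z(x),\ \sin c_z,\ y\big),\qquad f(v)=v^{(1)}+H(v^{(2)}),$$
$$R(w)=\tfrac12(|q|-1)_+^2+R_0(w),\qquad R_0(w)=\tfrac12\|y\|^2-\frac{\rho^2}4\,\omega\Big(\frac y\rho\Big)\,\omega\Big(\frac{x+\varepsilon\Phi(c)}s\Big).$$

Assumptions 1 and 2 hold with $r=d$, $\alpha_R=O(\rho^2/s^2)=O(\Lambda)$, and all other constants $O(1)$. We fix these bounds independently of $\lambda\le1$. Differentiation gives
$$\nabla_yR=\ell(w)y\quad\text{with }\ell(w)\in[\tfrac12,1],\qquad-\nabla_xR=k(w)(x+\varepsilon\Phi(c)),$$
where $k(w)=\frac K2\omega(y/\rho)e^{-\|x+\varepsilon\Phi(c)\|^2/s^2}\in[0,K/2]$. In particular,
$$k(w)\ge K/200\qquad\text{if }\|y\|\ge\rho\text{ and }\|x\|\le s.\tag{19}$$

To check PL, fix $a\in[0,1]$. The function $q\mapsto H(q+a)+\frac12(|q|-1)_+^2$ is $1$-strongly convex, with minimum $0$ at $-a$. Also $0\le R_0\le\frac12\|y\|^2$. Hence $F^*=F_S^*=0$, and
$$F_S(w)\ge\tfrac12(q+\lambda h_S(x))^2,\qquad F(w)\ge\tfrac12(q+\lambda h(x))^2.\tag{20}$$
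Furthermore, $F_S\le\frac12(\partial_qF_S)^2+2\|\nabla_yF_S\|^2\le2\|\nabla F_S\|^2$. Assumption 3 thus holds on $\mathbb R^p$ with $\gamma=1/4$. We have $\eta_t=16/(t+t_0)$, and $t_0=O(\Lambda^2)\le n$ for large $n$.

Since $g_z(0)=0$, $\nabla g_z(0)\nabla f(0)=0$ and $\nabla R(0)=0$, the white-box algorithms remain at the minimizer $0$. This proves (a).

**Step 2: the black-box noise.** Let $\hat a_t=\tilde\nabla f(v_{t+1})$. Let $\mathcal G_t$ be generated by $S$, the whole index sequence, and the directions drawn before step $t$. Both $w_t$ and $v_{t+1}$ are $\mathcal G_t$-measurable.

Given $\mathcal G_t$, the coordinate $\hat a_t^{(j)}$ averages $b$ independent copies of $d\,(u^{(1)}+\varphi(u^{(2)}))u^{(j)}$, for a function with $|\varphi(u)|\le2|u|$. Each copy has $L^4$ norm $O(1)$. Sign symmetry and the identity $\mathbb E(u^{(1)}u^{(j)})^2=1/(d(d+2))$ for $j\ne1$ show that the coordinates $j\ge3$ are conditionally centered and uncorrelated. With Lemma 2, they also give
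$$\frac1{2b}\le\mathbb E[(\hat a_t^{(j)})^2\mid\mathcal G_t]\le\frac5b,\qquad\mathbb E[(\hat a_t^{(j)})^4\mid\mathcal G_t]=O(b^{-2})\qquad(j\ge3).\tag{21}$$
By Lemma 3, $|\mathbb E[\hat a_t^{(2)}\mid\mathcal G_t]|\le|v_{t+1}^{(2)}|+\mu_t$.

**Step 3: $y$ stays large.** We have $y_{t+1}=(1-\eta_t\ell(w_t))y_t-\eta_t\hat a_t^{(4:d)}$. By (21),
$$(1-2\eta_t)\|y_t\|^2+\tfrac14\eta_t^2\nu_0\le\mathbb E[\|y_{t+1}\|^2\mid\mathcal G_t]\le(1-\eta_t/2)\|y_t\|^2+5\eta_t^2\nu_0.$$
Induction with the upper bound gives $\mathbb E\|y_t\|^2\le200\nu_0/(t+t_0)$.

Let $D_t=\|y_{t+1}\|^2-\mathbb E[\|y_{t+1}\|^2\mid\mathcal G_t]$. For $n/2\le t\le2n$, (21) gives
$$\mathbb ED_t^2=O\big(\eta_t^2\mathbb E\|y_t\|^2/b+\eta_t^4\nu_0^2\big)=O\big(\nu_0^2n^{-3}(d^{-1}+n^{-1})\big).$$
The deterministic products $\Pi_t=\prod_{n/2\le j<t}(1-2\eta_j)$ lie in $[\epsilon_1,1]$ for $t\le2n$, for an absolute constant $\epsilon_1>0$. Also $\eta_j\ge8/n$ for $j\le n$. Iterating the lower bound yields
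$$\frac{\|y_t\|^2}{\Pi_t}\ge\frac{4\nu_0}n+\sum_{n/2\le j<t}\frac{D_j}{\Pi_{j+1}},\qquad n\le t\le2n.$$
By Kolmogorov's maximal inequality, with probability $1-O(1/d+1/n)=1-o(1)$,
$$\|y_t\|\ge\rho\qquad\text{for all }n\le t\le2n.\tag{22}$$

**Step 4: $c$ records many labels.** A coordinate of $c$ stays zero until its label is drawn. Call a step $t<n$ *good* if its label occurs at no other step before $n$ and $|\hat a_t^{(3)}|\ge1/(2\sqrt b)$.

The first condition is $\mathcal G_t$-measurable and has probability at least $(1-\frac1n)^{n-2}(1-\frac1{2n})^{n-1}\ge\frac1{2e}$. By (21) and the Paley–Zygmund inequality, the second has conditional probability at least an absolute positive constant. The expected number of good steps is therefore at least $2\epsilon_0n$, for an absolute $\epsilon_0>0$. With probability at least $\epsilon_0$, there are at least $\epsilon_0n$ of them.

At a good step, the corresponding coordinate of $c$ jumps from zero to absolute value $\eta_t|\hat a_t^{(3)}|\ge4\delta$. It then stays fixed until time $n$, because $\partial_{c_a}\Phi=0$ there. Good steps have distinct labels. Thus, with probability at least $\epsilon_0$,
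$$\|\Phi(c_n)\|=1,\tag{23}$$
where $c_t$ now denotes the block $c$ at time $t$.

**Step 5: $x$ grows and remains large.** Write $k_t=k(w_t)$ and $\mathsf P_t=P_{z_{i_t}}$. Then
$$x_{t+1}=(1+\eta_tk_t)x_t+\eta_tk_t\varepsilon\Phi(c_t)-\vartheta_t\mathsf P_tx_t,\qquad\vartheta_t=2\lambda\eta_t\hat a_t^{(2)}e^{-\|\mathsf P_tx_t\|^2}.\tag{24}$$
It follows that $x_t=0$ for $t\le\epsilon_0n$. It also follows that $x_t$ is always supported on subsets of the label set $Z=\{z_1,\dots,z_n\}$.

We have $\mathbb E\vartheta_t^2=O(t^{-2})$. Theorem 2 applies with $\nu=1+\nu_0\le2n$ and $\mu=0$. Together with (20), it gives $\mathbb E|v_{t+1}^{(2)}|\le\Lambda^{O(1)}\sqrt{n/t}$, uniformly in $\lambda\le1$. Hence
$$\sum_{t\ge n}\mathbb E\big|\mathbb E[\vartheta_t\mid\mathcal G_t]\big|\le\lambda\Lambda^{O(1)},$$
which is $o(1)$ for a large absolute $C_1$.

Put $\chi_t=\vartheta_t\|\mathsf P_tx_t\|^2/\|x_t\|^2$, with $\chi_t=0$ if $x_t=0$. The ratio is $\mathcal G_t$-measurable and lies in $[0,1]$. Apply Markov's inequality to the sums of squares and of absolute conditional means, and Kolmogorov's inequality to the martingale part. With probability $1-o(1)$,
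$$|\vartheta_t|\le\tfrac12\ \text{ for all }t\ge\epsilon_0n,\qquad\sum_{t=t_1}^{t_2}(\chi_t+\chi_t^2)\le1\ \text{ for all }n\le t_1\le t_2.\tag{25}$$

Work on the event where (22), (23) and (25) hold. Its probability is at least $\epsilon_0/2$ for large $n$. By (24), all coordinates of every $x_t$ are nonnegative. For $t\ge n$ we have $\eta_tk_t\le1/2$, and taking the inner product of (24) with $x_t$ gives
$$\|x_{t+1}\|\ge(1+\eta_tk_t-\chi_t)\|x_t\|\ge\exp\big(\tfrac12\eta_tk_t-\chi_t-\chi_t^2\big)\|x_t\|.\tag{26}$$

Suppose that $\|x_t\|<s$ throughout $[n,2n]$. Then $k_t\ge K/200$ on this interval, by (19). Equations (23) and (24) give $\|x_{n+1}\|\ge\eta_nk_n\varepsilon\ge\varepsilon/n$. Since $\sum_{t=n+1}^{2n-1}\eta_t\ge1$, (25) and (26) imply
$$\|x_{2n}\|\ge\frac\varepsilon ne^{K/400-1}=s\,\frac{(nd)^6}{e\,n^5b}>s,$$
a contradiction. So $\|x_t\|\ge s$ at some time in $[n,2n]$. Using (25) and (26) again, $\|x_T\|\ge s/e$ for all $T\ge2n$.

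**Step 6: the excess risk.** Let $x\ne0$ be supported on subsets of $Z$. Then $h_a(x)=0$ for $a\notin Z$. Concavity of $u\mapsto1-e^{-u}$ gives $h_a(x)\ge\omega(x)\|P_ax\|^2/\|x\|^2$. Every set in $\mathcal A$ has at least $\epsilon_0n$ elements, so
$$h_S(x)-h(x)\ge\Big(\frac1n-\frac1{2n}\Big)\sum_{a\in Z}h_a(x)\ge\frac{\epsilon_0}2\omega(x).$$
By (20), $F+F_S\ge\frac14\lambda^2(h_S-h)^2$. On the event of Step 5, $\omega(x_T)\ge s^2/15$. Therefore, for $T\ge2n$,
$$\mathbb E[F(w_T)+F_S(w_T)]\ge\Lambda^{-O(1)}(\nu_0/n)^2.$$
Theorem 2 gives $\mathbb EF_S(w_T)\le\Lambda^{O(1)}\nu_0/T$. For a large absolute $C_0$, the condition $T\ge\Lambda^{C_0}n^2/\nu_0$ implies $T\ge2n$ and makes this at most half of the preceding lower bound. This proves (b). $\square$

### Proof of Corollary 2

The upper bound is Theorem 4. Enlarge $C_0$ so that the class contains the instances of Theorem 5. That theorem, with $Q=(b+1)T$, gives the first three terms of the lower bound.

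If $r/b<\sqrt n$, the fourth term is at most $1/n$. Otherwise put $\Lambda=\log(nr)$. For $T\ge\Lambda^{C_0}n^2b/r$, apply Theorem 6 with $d=r$. For smaller $T$, we have $r/(bT)\ge\Lambda^{-C_0}(r/(bn))^2$, so the third term already suffices. $\square$

## E Proofs of Applications

### Proof of Corollary 3

View the client problem as (1), with the identity as inner function and $f_z\circ g_z$ as outer function. The latter is $L_fL_g$-Lipschitz and $\alpha$-smooth. Assumption 2 holds with $V=0$, and both sample sizes may be taken equal to $n$.

SCSC with $v_1=w_1$ has $v_{t+1}=w_t$, so it coincides with the client's update. By Lemma 3, the VFL-CZOFO estimate is $(1+r/b,\mu)$-accurate, where $r$ refers to the client's embedding. The first-order estimate is $(1,0)$-accurate. The last term of Theorem 1 vanishes, and Theorem 2 completes the proof. $\square$

## F Key Challenges and Technical Tools

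**Generalization.** Lei and Ying [10] apply the PL inequality after replacing one example, using that the empirical risk is an average. Theorem 1 follows their idea. It replaces a constant fraction of both samples, which controls the interaction between the two levels. Theorem 3 gains the second power of $\nu/n$ because both the value and the Jacobian of a block of examples concentrate at an iterate that precedes their first use.

**Optimization.** Subtracting a tail sum of the noise is a classical device in stochastic approximation [19]. The use of a single time scale for SCGD follows [5]. Here the shift produces a linear pathwise recursion, which keeps the noise of the inner values separate from the much larger black-box noise.

**Lower bounds.** Using exponentially many coordinates to defeat uniform convergence goes back to [20], and encoding the training set in the iterate appears in [21]. In Theorem 6, the finite-difference noise performs the encoding and switches on its amplification, while every empirical risk remains smooth and globally PL.
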